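# Crank-Nicolson schemes for parabolic optimal control problems: variable time grids, incompatible data and small regularization parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Apel and Flaig proposed three Crank-Nicolson schemes for an unconstrained distributed control problem with a self-adjoint parabolic equation and zero initial value. For one of them they proved second order convergence, in the maximum over the time nodes, for equidistant grids and smooth solutions. We extend this estimate to all three schemes and to variable grids, under weaker smoothness assumptions and with explicit dependence on the grid, the time horizon $T$ and the regularization parameter $\nu$.

We also remove all assumptions on the solution. If the desired state has two bounded time derivatives with values in $L^2$, then on an explicit graded grid with $N$ steps the time discretization error of the state and the scaled adjoint state is $\mathcal O(N^{-2})$. No spatial smoothness and no compatibility condition is needed. For the scheme with the midpoint rule in the cost functional this bound is uniform in $\nu$. For the other two schemes the constant is of order $1+T/\sqrt\nu$. Examples show that these two schemes can be of first order only, both for small $\nu$ and on rough grids.

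## 1 Introduction

What is new in this paper is a pointwise in time error analysis of Crank-Nicolson schemes for parabolic optimal control which covers incompatible data and small regularization parameters at once. Both matter in practice. A desired state as simple as $y_d\equiv1$ violates the usual compatibility conditions under Dirichlet boundary conditions. A small regularization parameter $\nu$ creates layers of width $\sqrt\nu$ at both ends of the time interval. In either case one needs strongly nonuniform time grids, and estimates whose constants do not deteriorate on them.

The problem under consideration is

$$\min\int_0^T\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\,\mathrm dt,\qquad y'+Ay=u,\qquad y(0)=0.\tag{1}$$

Here $\|\cdot\|$ is the norm of a real Hilbert space $H$, and $A$ is self-adjoint and nonnegative. Two cases are of main interest:

1. The heat equation, where $H=L^2(\Omega)$, $\Omega$ is a convex polygon or polyhedron, and $A=-\Delta$ with homogeneous Dirichlet or Neumann conditions.
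2. Systems of ordinary differential equations, where $H=\mathbb R^n$ and $A$ is symmetric, positive semidefinite and arbitrarily stiff.

Apel and Flaig [1] discretize the state $y$ at the nodes of the time grid and the adjoint state $p$ at the midpoints. Three quadrature rules for the tracking term give their schemes (OC CN1), (OC CN2) and (OC G1). Their main result [1, Theorem 3.2] bounds the maximal error of (OC CN1) at these points by $C(h^2+\tau^2)$. It assumes an equidistant grid and $y,p\in H^3(0,T;L^2(\Omega))\cap H^2(0,T;H^2(\Omega))$, and does not specify how $C$ depends on $\nu$ and $T$. The corresponding estimate for the other two schemes is left open in [1, Remark 3.8]. Variable steps are discussed under the condition $\tau_{i+1}-\tau_i=\mathcal O(\tau^2)$.

Meidner and Vexler [10] and von Daniels, Hinze and Vierling [5] prove second order convergence in $L^2$ in time for related Petrov-Galerkin schemes with control constraints. They require $y_d(T)\in H_0^1(\Omega)$. Nonsmooth domains are treated in [7], and higher order Runge-Kutta schemes for smooth solutions in [6]. Rösch [12] reaches the order $3/2$ on graded grids for a problem with terminal observation.

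Closest to our subject is the work of von Daniels and Hinze [4] on control constrained problems, which contains pointwise in time estimates and keeps track of $\nu$. It assumes quasi-uniform time grids, $y_d\in H^2(0,T;L^2)\cap H^1(0,T;H^2\cap H^1_0)$ and $\Delta y_d(T)\in H_0^1$. The basic $L^2$ bound [4, Theorem 28] has the form $\min\{\tau^2/\nu+h^2/\sqrt\nu,\ \tau+h\}$, and it is refined under structural conditions on the limit problem $\nu=0$.

We do not consider constraints. We write the three schemes of [1] as one family, with $\kappa=\frac14$ for (OC CN1), $\kappa=\frac1{12}$ for (OC G1) and $\kappa=0$ for (OC CN2), and we measure the errors of $y$ and $p/\sqrt\nu$. Our results are the following.

- Theorem 3.1 treats smooth solutions on arbitrary grids. It contains [1, Theorem 3.2], extends it to the other two schemes and needs less regularity. For $\kappa=0$ it gives second order on every grid. For $\kappa>0$ it has an additional term involving the variation of the step sizes.
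- Theorem 4.1 uses assumptions on the data only. On an explicit graded grid with $N$ steps the error is at most
$$C\Big(\Big(1+\frac{\kappa T}{\sqrt\nu}\Big)N^{-2}+\frac{h^2}{\sqrt\nu}\Big)\sum_{j=0}^2T^j\|y_d^{(j)}\|_{L^\infty(0,T;H)},\tag{2}$$
where $C$ depends only on the approximation constant of the finite element space. If also $y_d\in W^{1,\infty}(0,T;D(A))$, the space error is $\mathcal O(h^2)$ uniformly in $\nu$.
- Examples show that the terms containing $\kappa$ cannot be dropped from these theorems. Among the three schemes only (OC CN2) is therefore robust with respect to $\nu$ and the grid.

We know of no earlier second order estimate for (1) that is pointwise in time and uniform in $\nu$.

Several of our tools are classical. The splitting into growing and decaying modes and the analysis of the trapezoidal rule on layer meshes go back to the work of Ascher and Weiss [2] and Weiss [14] on singularly perturbed ordinary differential equations. Layer-adapted mesh generating functions are due to Bakhvalov [3]. In our setting a single grid has to serve an unbounded spectrum, that is, layers of all widths below $\sqrt\nu$. The scaling of the adjoint state and the joint treatment of $y$ and $p$ are familiar from elliptic control problems [8, 9]. The reduction of the optimality system to a problem of second order in time is used, for instance, in [11]. The estimates for the space discretization follow techniques in Thomée's book [13].

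Section 2 introduces the schemes. Section 3 is devoted to smooth solutions, and Section 4 to graded grids and incompatible data. The examples are in Section 5.

## 2 Time Discretizations

Throughout, $X\lesssim Y$ means $X\le CY$ with a purely numerical constant $C$. The norms of $L^\infty(0,T;H)$ and $L^1(0,T;H)$ are written $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

### 2.1 Optimality system and space discretization

From now on $y$, $u$ and $p=\nu u$ denote the optimal state, control and adjoint state. We put

$$\beta=\nu^{-1/2},\qquad q=\beta p=\sqrt\nu\,u.$$

The optimality system of (1), see [1, (7)], becomes

$$y'+Ay=\beta q,\quad y(0)=0,\qquad q'-Aq=\beta(y-y_d),\quad q(T)=0.\tag{3}$$

Let $V_h\subset D(A^{1/2})$ be finite dimensional, let $P_h$ be the orthogonal projection onto $V_h$, and define $A_h$ on $V_h$ by $(A_hv,w)=(A^{1/2}v,A^{1/2}w)$. We assume that there is a linear map $R_h:D(A)\to V_h$ with

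$$A_hR_h=P_hA,\qquad\|v-R_hv\|\le c_Rh^2\|Av\|.\tag{4}$$

For the heat equation and linear elements on shape regular meshes, $R_h$ is the Ritz projection, with the mean value preserved in the Neumann case. For ordinary differential equations we take $V_h=H$ and $c_R=0$. We also set $\Lambda_h=(A_h^2+\beta^2)^{1/2}$.

### 2.2 The three schemes

Let $0=t_0<\dots<t_N=T$ be any grid, with intervals $I_i=[t_{i-1},t_i]$, lengths $\tau_i$ and midpoints $t_{i-1/2}$. Put $\tau=\max\tau_i$, $\tau_{\min}=\min\tau_i$ and $\sigma=\tau/\tau_{\min}$. For a sequence $v_0,\dots,v_N$, or a function with $v_i=v(t_i)$, we write

$$[v]_i=v_i-v_{i-1},\qquad\langle v\rangle_i=\tfrac12(v_i+v_{i-1}),\qquad L_iv=[v]_i+\tau_iA_h\langle v\rangle_i.$$

For $0\le\kappa\le\frac14$ let

$$m_\kappa(v,w)=\sum_{i=1}^N\tau_i\big((\langle v\rangle_i,\langle w\rangle_i)+\kappa([v]_i,[w]_i)\big).$$

For piecewise linear functions this is the trapezoidal rule if $\kappa=\frac14$, the exact integral if $\kappa=\frac1{12}$, and the midpoint rule if $\kappa=0$.

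The discrete problem is to minimize $\frac12m_\kappa(Y-y_d,Y-y_d)+\frac\nu2\sum\tau_i\|U_i\|^2$ over $Y_i,U_i\in V_h$, subject to $Y_0=0$ and $L_iY=\tau_iU_i$. With $Q_i=\sqrt\nu\,U_i$ its optimality system is

$$\left.\begin{aligned}L_iY-\beta\tau_iQ_i&=0&&\text{for }i=1,\dots,N,\\ \sum_{i=1}^N(Q_i,L_iv)+\beta\,m_\kappa(Y-y_d,v)&=0&&\text{for all test sequences }v.\end{aligned}\right\}\tag{OC}$$

A test sequence has values in $V_h$ and satisfies $v_0=0$. On equidistant grids the values $\kappa=\frac14,\frac1{12},0$ give (OC CN1), (OC G1) and (OC CN2), with discrete adjoint state $\sqrt\nu\,Q_i$ at $t_{i-1/2}$. We estimate

$$\mathrm{err}_y=\max_i\|Y_i-y(t_i)\|,\qquad\mathrm{err}_q=\max_i\|Q_i-q(t_{i-1/2})\|.$$

The errors of the adjoint state and of the control are then $\sqrt\nu\,\mathrm{err}_q$ and $\mathrm{err}_q/\sqrt\nu$.

We shall use the product rule $[(v,w)]_i=([v]_i,\langle w\rangle_i)+(\langle v\rangle_i,[w]_i)$ and the function

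$$r(z)=\frac{1-z/2}{1+z/2},\qquad 1-|r(z)|=\frac{\min\{z,2\}}{1+z/2}\quad(z\ge0).$$

The defect $D_iv=[v]_i-\tau_i\langle v'\rangle_i$ of the trapezoidal rule satisfies

$$\|D_iv\|\le\frac{\tau_i}2\int_{I_i}\|v''\|\,\mathrm dt,\qquad\|D_iv\|\le\frac{\tau_i^2}8\int_{I_i}\|v'''\|\,\mathrm dt.\tag{5}$$

## 3 Error analysis for smooth solutions

With the conventions $\tau_{N+1}=0$ and $[d]_{N+1}=0$ we define

$$\mathcal V(d)=\sum_{i=1}^N\big\|\tau_{i+1}[d]_{i+1}-\tau_i[d]_i\big\|,\qquad\Gamma=1+\kappa\min\{4\beta T,\,2\sigma^2\}.$$

**Theorem 3.1.** *Assume that*

- *problem (1) is discretized by (OC) with $0\le\kappa\le\frac14$ on an arbitrary time grid,*
- *the space $V_h$ satisfies (4),*
- *$y,q\in W^{3,1}(0,T;H)\cap W^{1,1}(0,T;D(A))$.*

*Then*

$$\mathrm{err}_y\lesssim\mathcal E+\kappa\beta\,\mathcal V(y-y_d),\qquad\mathrm{err}_q\lesssim\Gamma\mathcal E+\kappa\beta\,\mathcal V(y-y_d),\tag{6}$$

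*where*

$$\mathcal E=c_Rh^2\big(\|Ay'\|_1+\|Aq'\|_1\big)+\sum_{i=1}^N\tau_i^2\int_{I_i}\big(\|y'''\|+\|q'''\|\big)\,\mathrm dt+\max_i\Big(\tau_i^2\max_{I_i}\|q''\|\Big).$$

**Remark 3.2.** For $\kappa=0$ the theorem states $\mathrm{err}_y+\mathrm{err}_q\lesssim\mathcal E$ on every grid. For $\kappa>0$, Taylor expansion at $t_i$ gives

$$\mathcal V(d)\le\sum_{i=1}^N|\tau_{i+1}^2-\tau_i^2|\,\|d'(t_i)\|+2\sum_{i=1}^N\tau_i^2\int_{I_i}\|d''\|\,\mathrm dt\qquad\text{for }d\in W^{2,1}(0,T;H).\tag{7}$$

On equidistant grids we have $\Gamma\le\frac32$. Since $\beta(y-y_d)=q'-Aq$, we obtain on such grids

$$\begin{aligned}\mathrm{err}_y+\mathrm{err}_q\lesssim{}&c_Rh^2\big(\|Ay'\|_1+\|Aq'\|_1\big)+\tau^2\big(\|y'''\|_1+\|q'''\|_1+\|q''(T)\|\big)\\&+\kappa\tau^2\big(\|Aq''\|_1+\|Aq'(T)\|\big).\end{aligned}\tag{8}$$

For $\kappa=\frac14$ this implies [1, Theorem 3.2]. The terms with $\Delta y_{,tt}$ and $u_{,tt}$ in that theorem are not needed, and the constant depends neither on $\nu$ nor on $T$.

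The proof needs two lemmas. The first is a stability estimate for the coupled system. Treating both equations together is what avoids negative powers of $\nu$.

**Lemma 3.3.** *For given $e_0,f_i,k_i,l_i\in V_h$ the system*

$$\begin{aligned}L_ie-\beta\tau_iE_i&=f_i\qquad(i=1,\dots,N),\\ \sum_i(E_i,L_iv)+\beta m_\kappa(e,v)&=\sum_i(k_i,v_i)+\kappa\beta\sum_i\tau_i(l_i,[v]_i)\quad\text{for all test sequences }v\end{aligned}\tag{9}$$

*has a unique solution. With $S=\sum_i(\|f_i\|+\|l_i\|)$ and $K=\sum_i\|k_i\|$ it satisfies*

$$\max_i\|e_i\|\le\|e_0\|+S+K,\qquad\max_i\|E_i\|\le\Gamma\big(3\beta^{-1}\|\Lambda_he_0\|+S\big)+K.$$

*Proof.* The system decouples in an eigenbasis of $A_h$. Each map from one datum to one unknown is a function of $A_h$, so its norm is the maximum over the eigenvalues. By linearity it suffices to treat the scalar case $A_h=\lambda\ge0$, with one datum equal to $1$ and all others zero. Put $\mu=(\lambda^2+\beta^2)^{1/2}$.

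*Step 1: reduction.* Elimination of $E$ gives

$$B(e,v)=\sum_i\tau_i^{-1}f_iL_iv+\beta\sum_ik_iv_i+\kappa\beta^2\sum_i\tau_il_i[v]_i.\tag{10}$$

Here $B=\sum_iB_i$ is the symmetric bilinear form with

$$\begin{aligned}B_i(v,v)&=\tau_i^{-1}(L_iv)^2+\beta^2\tau_i\big(\langle v\rangle_i^2+\kappa[v]_i^2\big)\\&=(\tau_i^{-1}+\kappa\beta^2\tau_i)[v]_i^2+\mu^2\tau_i\langle v\rangle_i^2+\lambda(v_i^2-v_{i-1}^2).\end{aligned}$$

We have $B_i(v,v)\ge0$ and $B_i(v,v)\ge(\mu+\lambda)(v_i^2-v_{i-1}^2)$. Hence

$$\sum_{i\le n}B_i(v,v)\ge(\mu+\lambda)v_n^2\qquad\text{if }v_0=0.\tag{11}$$

This proves unique solvability.

The matrix of (10) is tridiagonal and strictly diagonally dominant, also if the column of $e_0$ is counted. Indeed, the terms $\lambda(v_i^2-v_{i-1}^2)$ telescope and only increase the last diagonal entry. In each of its two rows, interval $i$ contributes a diagonal excess of

$$2\min\{\tau_i^{-1}+\kappa\beta^2\tau_i,\ \mu^2\tau_i/4\},$$

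which is positive and at least $2\kappa\beta^2\tau_i$. Consequently a positive $\max_i|e_i|$ is attained at $i=0$ or in a row with nonzero right hand side.

*Step 2: bound for $e$ if $k_n=1$.* By (11), $\mu\max e_i^2\le B(e,e)=\beta e_n$. Thus $|e_i|\le1$.

*Step 3: bound for $e$ if $f_n=1$.* Now $e$ minimizes

$$J(v)=\sum_i\tau_i^{-1}(L_iv-f_i)^2+\beta^2m_\kappa(v,v)$$

over all test sequences. By Step 1 we only have to bound $e_{n-1}$ and $e_n$. Let $n\ge2$, $a=1+\lambda\tau_n/2$ and $b=1-\lambda\tau_n/2$. Note that

$$\langle v\rangle_n^2+\kappa[v]_n^2=(\tfrac14-\kappa)(v_{n-1}+v_n)^2+2\kappa(v_{n-1}^2+v_n^2).$$

After minimization over all other components, $\tau_nJ$ therefore takes the form

$$(av_n-bv_{n-1}-1)^2+X_0(v_{n-1}+v_n)^2+X_-v_{n-1}^2+X_+v_n^2$$

with $X_0,X_+\ge0$. By (11), $X_-\ge\tau_n(\mu+\lambda)>a^2-b^2$. Using $a+b=2$, the normal equations give

$$e_{n-1}=-\frac{2X_0+bX_+}{\Delta},\qquad e_n=\frac{2X_0+aX_-}{\Delta},$$

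$$\Delta=4X_0+(b^2+X_-)X_++a^2X_-+X_0(X_-+X_+)\ge4X_0+a^2(X_-+X_+).$$

Since $|b|\le a$ and $a\ge1$, both values are at most $1$ in modulus. For $n=1$ we find $e_1=a/(a^2+X_0+X_+)\le1$.

*Step 4: bound for $E$ if $k_n=1$.* The map $(e,E)\mapsto(k,f)$ has the symmetric matrix

$$\begin{pmatrix}\beta\mathsf M&\mathsf L^\top\\ \mathsf L&-\beta\mathsf D\end{pmatrix},$$

where $\mathsf D=\operatorname{diag}(\tau_i)$ and $\mathsf M$ is the matrix of $m_\kappa$ on test sequences, which is positive definite. The inverse is symmetric too, so Step 3 gives $|E_i|\le1$.

*Step 5: bound for $E$ if $f_n=1$.* The block of the inverse that maps $f$ to $E$ is $-(\beta\mathsf D+\beta^{-1}\mathsf L\mathsf M^{-1}\mathsf L^\top)^{-1}$. It is negative definite, so it suffices to bound its diagonal entries $E_n$. Testing (9) with $v=e$ shows $-E_n=\beta^{-1}J(e)=\beta^{-1}\min J$.

We compare with the sequence $z$ defined by $z_0=0$ and $[z]_i+\mu\tau_i\langle z\rangle_i=f_i$. It satisfies $z_i=0$ for $i<n$ and $|z_i|\le z_n=(1+\mu\tau_n/2)^{-1}$. Multiplication by $2\langle z\rangle_i$ and summation give

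$$2\mu\sum_i\tau_i\langle z\rangle_i^2\le z_n\le1,\qquad2\mu\sum_{i>n}\tau_i\langle z\rangle_i^2\le z_n^2.$$

Since $L_iz-f_i=(\lambda-\mu)\tau_i\langle z\rangle_i$ and $\mu-\lambda\le\beta\le\mu$, we get

$$|E_n|\le\beta^{-1}J(z)\le1+\kappa\beta\sum_i\tau_i[z]_i^2.$$

The last sum is at most $4T$. It is also at most

$$z_n^2(\tau_n+\mu\tau^2/2)\le\sigma^2\tau_nz_n\le2\sigma^2/\mu.$$

Hence $|E_i|\le\Gamma$ for all $i$.

*Step 6: the case $l_n=1$, $\kappa>0$.* The diagonal excess in Step 1 gives $|e_i|\le\frac12$. Testing (9) with $v=e$ yields $\sum_i\tau_iE_i^2\le\kappa\tau_n$, so $E_i^2\le\kappa\sigma$. Step 4 yields $|E_i|\le2\kappa\beta T$. Together these bounds give $|E_i|\le\Gamma$.

*Step 7: the case $e_0=1$.* Step 1 gives $|e_i|\le1$. If $\beta\tau_{\min}\ge1$, then

$$|E_i|=|L_ie|/(\beta\tau_i)\le2+\lambda/\beta\le3\mu/\beta.$$

Otherwise $\beta\tau\le\sigma$. Put $\vartheta=(\mu-\lambda)/\beta=\beta/(\mu+\lambda)\le1$ and

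$$z_0=1,\qquad z_i=r(\mu\tau_i)z_{i-1},\qquad Z_i=-\vartheta\langle z\rangle_i.$$

Then $L_iz=\beta\tau_iZ_i$. Since $\beta-\vartheta\lambda=\vartheta\mu$,

$$\sum_iZ_iL_iv+\beta m_0(z,v)=-\vartheta\sum_i\big(\langle z\rangle_i[v]_i+[z]_i\langle v\rangle_i\big)=-\vartheta z_Nv_N.$$

Step 4, applied to $(e-z,E-Z)$, therefore gives $|E_i|\le2+2\kappa\beta\sum_j\tau_j|[z]_j|$. The sum is at most $2T$. Because

$$|[z]_j|=\max\{1,\mu\tau_j/2\}\,(|z_{j-1}|-|z_j|),$$

it is also at most $\tau\max\{1,\mu\tau/2\}\le\sigma^2\mu/\beta^2$. Thus $|E_i|\le2\Gamma\mu/\beta$. ∎

With the usual Ritz projection, the coupling terms would multiply the space error by $\beta T$. We therefore project $y$ and $q$ together, using complex notation.

**Lemma 3.4.** *For any $y,q\in D(A)$ define $\hat y,\hat q\in V_h$ by*

$$(A_h+\mathrm i\beta)(\hat y+\mathrm i\hat q)=P_h(A+\mathrm i\beta)(y+\mathrm iq).$$

*Then $\|\hat y-y\|^2+\|\hat q-q\|^2\le c_R^2h^4(\|Ay\|^2+\|Aq\|^2)$. If $y=0$, then also $\|\Lambda_h\hat y\|\le\beta c_Rh^2\|Aq\|$.*

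*Proof.* For $w=y+\mathrm iq$ and $\hat w=\hat y+\mathrm i\hat q$ we have

$$\hat w-P_hw=(A_h+\mathrm i\beta)^{-1}A_h(R_hw-P_hw).$$

The operator $(A_h+\mathrm i\beta)^{-1}A_h$ is a contraction. Since $w-P_hw$ is orthogonal to $V_h$, it follows that $\|\hat w-w\|\le\|R_hw-w\|$, and (4) gives the first claim. If $y=0$, the real part of the definition reads $A_h\hat y=\beta P_h(\hat q-q)$. Hence $\|\Lambda_h\hat y\|\le\beta\|\hat w-w\|$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.4 at each time and put

$$\rho^y=\hat y-y,\qquad\rho^q=\hat q-q,\qquad e_i=Y_i-\hat y(t_i),\qquad E_i=Q_i-\langle\hat q\rangle_i.$$

By (3) we have $A_h\hat y-\beta\hat q=-P_hy'$ and $A_h\hat q+\beta(\hat y-P_hy_d)=P_hq'$. We insert these identities into (OC) and use the product rule. This shows that $(e,E)$ solves (9) with

$$e_0=-\hat y(0),\qquad f_i=-P_h([\rho^y]_i+D_iy),\qquad l_i=-P_h[\rho^y]_i,$$

$$\sum_i(k_i,v_i)=-(\rho^q(T),v_N)+\sum_i([\rho^q]_i+D_iq,\langle v\rangle_i)-\kappa\beta\sum_i\tau_i([y-y_d]_i,[v]_i).\tag{12}$$

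Since $y(0)=q(T)=0$, we have $\|Ay\|_\infty\le\|Ay'\|_1$ and $\|Aq\|_\infty\le\|Aq'\|_1$. The projection is linear and independent of time. Lemma 3.4 and (5) therefore give

$$\|\rho^y\|_\infty+\|\rho^q\|_\infty+\beta^{-1}\|\Lambda_he_0\|+S\lesssim\mathcal E.$$

Summation by parts in the last term of (12) gives $K\lesssim\mathcal E+\kappa\beta\mathcal V(y-y_d)$. Finally, $\|\langle q\rangle_i-q(t_{i-1/2})\|\le\frac18\tau_i^2\max_{I_i}\|q''\|$. Now (6) follows from Lemma 3.3. ∎

## 4 Variable time step size and incompatible data

The smoothness assumed in Theorem 3.1 requires compatibility conditions on $y_d$. Even when these hold, the derivatives of the solution generally grow as $\nu\to0$. In this section the error is estimated in terms of $y_d$ alone.

### 4.1 Graded grids

We measure the step sizes in a stretched time variable. Let

$$\Phi(t)=\Big(\frac t{t+\sqrt\nu}\Big)^{1/2},\qquad\Psi(t)=\frac tT+\Phi(t)-\Phi(T-t),\qquad\delta=\max_i\big(\Psi(t_i)-\Psi(t_{i-1})\big).$$

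Then $\tau\le T\delta$, and $\delta$ does not change if the grid is reflected at $T/2$. We call a grid *unimodal* if $\tau_1\le\dots\le\tau_j\ge\dots\ge\tau_N$ for some $j$. The data are measured by

$$G_1(g)=\|g\|_\infty+T\|g'\|_\infty,\qquad G_2(g)=G_1(g)+T\|g''\|_1+T^2\min\{\|g''\|_\infty,\ \beta\|g''\|_1\}.$$

A norm that does not exist is read as $+\infty$. For $g\in W^{2,\infty}(0,T;H)$ the quantity $G_2(g)$ is bounded independently of $\nu$.

**Theorem 4.1.** *Assume that*

- *problem (1) is discretized by (OC), either with $\kappa=0$ on an arbitrary grid or with $0<\kappa\le\frac14$ on a unimodal grid,*
- *the space $V_h$ satisfies (4),*
- *$y_d\in W^{2,1}(0,T;H)$.*

*Then*

$$\mathrm{err}_y+\mathrm{err}_q\lesssim\Big(1+\frac{\kappa T}{\sqrt\nu}\Big)\delta^2G_2(y_d)+c_Rh^2\min\Big\{\frac{G_1(y_d)}{\sqrt\nu},\ G_1(Ay_d)\Big\}.\tag{13}$$

The hypothesis on $y_d$ is weaker than the smoothness assumed in [1, Theorem 3.2], which implies $y_d=y-p'+Ap\in H^2(0,T;H)$.

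**Corollary 4.2.** *Define the grid by $\Psi(t_i)=\Psi(0)+\frac iN(\Psi(T)-\Psi(0))$. It is unimodal and has $\delta\le3/N$, so (2) holds for all three schemes. If $\kappa=0$ and $y_d\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;D(A))$, then*

$$\mathrm{err}_y+\mathrm{err}_q\le C(N^{-2}+h^2)$$

*on this grid and on every refinement of it, with $C$ independent of $\nu$.*

*Proof.* We have $\Psi(T)-\Psi(0)\le3$. The function

$$\Phi'(t)=\tfrac\beta2(\beta t)^{-1/2}(1+\beta t)^{-3/2}$$

is log-convex, hence convex. So $\Psi'$ is convex and symmetric about $T/2$, and the step sizes increase towards the middle of the interval. Refinement does not increase $\delta$. Now apply Theorem 4.1. ∎

### 4.2 Convergence analysis

We begin by decoupling the optimality system. Let

$$\Lambda=(A^2+\beta^2)^{1/2},\qquad\Theta=\beta(\Lambda+A)^{-1}.$$

Then $\Lambda\ge\beta$, $\|\Theta\|\le1$, $\|\Lambda\Theta\|\le\beta$ and $\Lambda=A+\beta\Theta$. We use the variables

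$$\xi=y-\Theta q,\quad\eta=q+\Theta y,\qquad y=(I+\Theta^2)^{-1}(\xi+\Theta\eta),\quad q=(I+\Theta^2)^{-1}(\eta-\Theta\xi).$$

The next two lemmas hold for every nonnegative self-adjoint operator, in particular for $A_h$.

**Lemma 4.3.** *For $\varphi,\psi\in C([0,T];H)$ the system*

$$y'+Ay-\beta q=\varphi,\qquad q'-Aq-\beta y=\psi,\qquad y(0)=q(T)=0$$

*is equivalent, in the sense of mild solutions, to*

$$\xi'+\Lambda\xi=\varphi-\Theta\psi,\qquad\eta'-\Lambda\eta=\psi+\Theta\varphi,\qquad\xi(0)=-\Theta\eta(0),\qquad\eta(T)=\Theta\xi(T).$$

*Let $\xi^\circ,\eta^\circ$ solve these two differential equations with $\xi^\circ(0)=\eta^\circ(T)=0$. Then*

$$\|\Lambda^jy\|_\infty+\|\Lambda^jq\|_\infty\lesssim\|\Lambda^j\xi^\circ\|_\infty+\|\Lambda^j\eta^\circ\|_\infty,\qquad j=0,1.$$

*The same holds, with maxima over the nodes, for the trapezoidal discretization on any grid with arbitrary right hand sides.*

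*Proof.* The equivalence follows from $A+\beta\Theta=\Lambda$ and $\beta-A\Theta=\Lambda\Theta$. We have $\xi=\xi^\circ+e^{-t\Lambda}\xi(0)$ and $\eta=\eta^\circ+e^{-(T-t)\Lambda}\eta(T)$. With $R=e^{-T\Lambda}$ the boundary conditions become

$$(I+\Theta^2R^2)\xi(0)=-\Theta\eta^\circ(0)-\Theta^2R\xi^\circ(T),\qquad(I+\Theta^2R^2)\eta(T)=\Theta\xi^\circ(T)-\Theta^2R\eta^\circ(0).$$

All operators commute, and $R$ and $\Theta$ are self-adjoint contractions. This gives the estimate. In the discrete case replace each $e^{-\tau_i\Lambda}$ by the self-adjoint contraction $r(\tau_i\Lambda)$. ∎

**Lemma 4.4.** *If $y_d\in W^{1,\infty}(0,T;H)$, the solution of (3) satisfies*

$$\|\Lambda y\|_\infty+\|\Lambda q\|_\infty+\|y'\|_\infty+\|q'\|_\infty\lesssim\beta G_1(y_d).$$

*Proof.* Take $\varphi=0$ and $\psi=-\beta y_d$ in Lemma 4.3. Integration by parts gives

$$\Lambda\xi^\circ(t)=\beta\Theta\Big(y_d(t)-e^{-t\Lambda}y_d(0)-\int_0^te^{-(t-s)\Lambda}y_d'(s)\,\mathrm ds\Big),$$

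and there is an analogous formula for $\eta^\circ$. This bounds $\Lambda y$ and $\Lambda q$. The derivatives are then bounded by means of (3). ∎

Let $(y_h,q_h)$ be the semidiscrete solution, that is, the solution of (3) with $A_h$ and $P_hy_d$ in place of $A$ and $y_d$.

**Lemma 4.5.** *If $y_d\in W^{1,\infty}(0,T;H)$, then*

$$\|y-y_h\|_\infty+\|q-q_h\|_\infty\lesssim c_Rh^2\min\{\beta G_1(y_d),\ G_1(Ay_d)\}.$$

*Proof.* Put

$$F=y'+(A+\beta)y=\beta(q+y),\qquad F^*=-q'+(A+\beta)q=\beta(q-y+y_d).$$

Define $\tilde y$ and $\tilde q$ by the uncoupled problems

$$\tilde y'+(A_h+\beta)\tilde y=P_hF,\qquad-\tilde q'+(A_h+\beta)\tilde q=P_hF^*,\qquad\tilde y(0)=\tilde q(T)=0.$$

With $\varepsilon^y=\tilde y-y$ and $\varepsilon^q=\tilde q-q$, the pair $(\tilde y-y_h,\tilde q-q_h)$ solves the system of Lemma 4.3 for $A_h$ with

$$\varphi=-\beta P_h(\varepsilon^y+\varepsilon^q),\qquad\psi=\beta P_h(\varepsilon^q-\varepsilon^y).$$

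Since $\|e^{-t\Lambda_h}\|\le e^{-\beta t}$, we conclude

$$\|y-y_h\|_\infty+\|q-q_h\|_\infty\lesssim\|\varepsilon^y\|_\infty+\|\varepsilon^q\|_\infty.$$

We estimate $\varepsilon^y$. The function $\varepsilon^q$ is treated in the same way after reversing time.

*First bound.* We claim that

$$W(t)=\int_0^t\big(e^{-sA_h}P_h-e^{-sA}\big)\,\mathrm ds\qquad\text{satisfies}\qquad\|W(t)\|\lesssim c_Rh^2.$$

For $\|v\|=1$ let $z(t)=\int_0^te^{-sA}v\,\mathrm ds$ and $\rho=R_hz-z$. Then $\|\rho(s)\|\le c_Rh^2$ and $\|\rho'(s)\|\le c_Rh^2/s$. By (4),

$$W(t)v=(P_h-I)z(t)+\int_0^tA_he^{-(t-s)A_h}P_h\rho(s)\,\mathrm ds.$$

The first term is bounded by $\|\rho(t)\|$. On $(0,t/2)$ we use $\|A_he^{-(t-s)A_h}\|\le2/t$. On $(t/2,t)$ we integrate by parts, which gives the bound $\|\rho(t)\|+\|\rho(t/2)\|+\int_{t/2}^t\|\rho'\|\,\mathrm ds$. This proves the claim.

Now

$$\varepsilon^y(t)=\int_0^te^{-\beta s}W'(s)F(t-s)\,\mathrm ds=e^{-\beta t}W(t)F(0)+\int_0^te^{-\beta s}W(s)(\beta F+F')(t-s)\,\mathrm ds.$$

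Thus $\|\varepsilon^y\|_\infty\lesssim c_Rh^2\big(\|F\|_\infty+\min\{T,\beta^{-1}\}\|F'\|_\infty\big)$. By Lemma 4.4 the bracket is $\lesssim\beta G_1(y_d)$, for $F$ as well as for $F^*$.

*Second bound.* Let $G_1(Ay_d)<\infty$. Then $(Ay,Aq)$ solves (3) with datum $Ay_d$, so Lemma 4.4 gives $\|Ay\|_\infty+\beta^{-1}\|Ay'\|_\infty\lesssim G_1(Ay_d)$. With $\rho=R_hy-y$, the function $\theta=\tilde y-R_hy$ satisfies

$$\theta'+(A_h+\beta)\theta=-P_h(\rho'+\beta\rho),\qquad\theta(0)=0.$$

Hence $\|\varepsilon^y\|_\infty\le2\|\rho\|_\infty+\beta^{-1}\|\rho'\|_\infty\lesssim c_Rh^2G_1(Ay_d)$. ∎

We turn to the time error. The next lemma explains the choice of $\Phi$: a layer with decay rate $\mu$ is approximated with a loss of the factor $\mu/\beta$, and its amplitude will compensate for this loss.

**Lemma 4.6.** *For all $\mu\ge\beta$ and all $i$,*

$$\Big|\prod_{j\le i}r(\mu\tau_j)-e^{-\mu t_i}\Big|+\big|\langle e^{-\mu t}\rangle_i-e^{-\mu t_{i-1/2}}\big|\lesssim\delta^2\min\{\mu/\beta,\ \mu^2T^2\}.$$

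*Proof.* Let $z_i=\mu\tau_i$ and $\omega=\max_i\min\{1,z_i\}^2e^{-\mu t_{i-1}}$. The second difference equals $\frac12e^{-\mu t_{i-1}}(1-e^{-z_i/2})^2\lesssim\omega$. The first difference $x_i$ satisfies $x_0=0$ and

$$x_i=r(z_i)x_{i-1}+\big(r(z_i)-e^{-z_i}\big)e^{-\mu t_{i-1}}.$$

If $z_j\le2$, then $|r(z_j)-e^{-z_j}|\lesssim z_j^3\lesssim(1-|r(z_j)|)\min\{1,z_j\}^2$. By telescoping,

$$\sum_{j\le i}(1-\gamma_j)\prod_{j<k\le i}\gamma_k\le1\qquad\text{for all }\gamma_j\in[0,1].\tag{14}$$

So the steps with $z_j\le2$ contribute $\lesssim\omega$ to $x_i$. A step with $z_j>2$ contributes at most $2e^{-\mu t_{j-1}}\le2\omega$. From one such step to the next, the bound $2e^{-\mu t_{j-1}}$ is multiplied by at most $e^{-2}$. Hence $|x_i|\lesssim\omega$.

Clearly $\omega\le\mu^2T^2\delta^2$. Moreover,

$$\mu e^{-\mu t/2}\lesssim\mu(\mu t)^{-1/2}(1+\mu t)^{-3/2}\le2(\mu/\beta)^{1/2}\Phi'(t).$$

Therefore $\omega\lesssim\max_i\big(\int_{I_i}\mu e^{-\mu t/2}\,\mathrm dt\big)^2\lesssim\delta^2\mu/\beta$. ∎

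For the rest of this section $\Lambda$, $\Theta$, $\xi$ and $\eta$ belong to the semidiscrete problem. We write $g=P_hy_d$ and $G_j=G_j(y_d)$. Thus $\xi'+\Lambda\xi=\beta\Theta g$ and $\eta'-\Lambda\eta=-\beta g$. We split off the layers,

$$\begin{aligned}\xi&=\zeta+e^{-t\Lambda}c_0,&c_0&=-\Lambda^{-1}\xi'(0)+\beta\Lambda^{-2}\Theta g'(0),\\ \eta&=\tilde\zeta+e^{-(T-t)\Lambda}c_T,&c_T&=\Lambda^{-1}\eta'(T)-\beta\Lambda^{-2}g'(T).\end{aligned}\tag{15}$$

This choice gives $\zeta''(0)=\tilde\zeta''(T)=0$. Hence

$$\zeta''(t)=\beta\int_0^te^{-(t-s)\Lambda}\Theta g''(s)\,\mathrm ds,\qquad\zeta'=\Lambda^{-1}(\beta\Theta g'-\zeta''),\qquad\zeta'''=\beta\Theta g''-\Lambda\zeta''.\tag{16}$$

In particular,

$$\|\zeta''\|_\infty\le\min\{\|g''\|_\infty,\beta\|g''\|_1\},\qquad\|\zeta''\|_1\le\|g''\|_1,\qquad\|\zeta'\|_\infty\le\|g'\|_\infty+\|g''\|_1.\tag{17}$$

The function $\tilde\zeta$ satisfies the time reversed formulas without $\Theta$, and the same bounds.

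**Lemma 4.7.** *For $\kappa=0$ and any grid,*

$$\max_i\|Y_i-y_h(t_i)\|+\max_i\|Q_i-q_h(t_{i-1/2})\|\lesssim\delta^2G_2.$$

*Proof.* Define nodal values by $q^*_N=0$ and $[q^*]_i=\tau_i(A_hQ_i+\beta\langle Y-g\rangle_i)$. By the product rule the second equation of (OC) becomes $\sum_i(Q_i-\langle q^*\rangle_i,[v]_i)=0$. Hence $Q_i=\langle q^*\rangle_i$, and $(Y,q^*)$ is the trapezoidal discretization of the semidiscrete system.

Its nodal error solves the discrete system of Lemma 4.3, with right hand sides $-D_i\xi$ and $-D_i\eta$ in the decoupled variables. So it suffices to bound the solution of

$$x_0=0,\qquad x_i=r(\tau_i\Lambda)x_{i-1}-(I+\tau_i\Lambda/2)^{-1}D_i\xi$$

and of its time reversed counterpart for $\eta$, which is handled in the same way. We treat the two parts of $\xi$ in (15) separately.

*Layer part.* Its contribution is $\big(\prod_{j\le i}r(\tau_j\Lambda)-e^{-t_i\Lambda}\big)c_0$. We have $\|\xi'(0)\|\lesssim\beta G_1$ by Lemma 4.4, and

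$$\beta\mu^{-2}\min\{\mu/\beta,\mu^2T^2\}=\min\{\mu^{-1},\beta T^2\}\le T\qquad\text{for }\mu\ge\beta.$$

By Lemma 4.6 the contribution is therefore $\lesssim\delta^2G_1$.

*Smooth part.* Consider the spectral subspace on which $m\le\Lambda<2m$, where $m=2^j\beta$ and $j\ge0$, and put $z_i=m\tau_i$. On this subspace

$$\|r(\tau_i\Lambda)\|\le1-\frac{\min\{z_i,2\}}{1+z_i},\qquad\|(I+\tau_i\Lambda/2)^{-1}\|\le\frac2{1+z_i}.$$

By (16), the corresponding component of $\zeta$ satisfies $\|\zeta''\|_\infty\le\frac\beta m\|g''\|_\infty$ and $\|\zeta'''\|_\infty\le3\beta\|g''\|_\infty$. So (5) gives

$$\|D_i\zeta\|\lesssim\min\{z_i,2\}\,2^{-j}\tau^2\|g''\|_\infty.$$

By (14) the contribution of this subspace to $x_i$ is $\lesssim2^{-j}\tau^2\|g''\|_\infty$. Summation over $j$ gives the bound $\tau^2\|g''\|_\infty$, up to a numerical factor.

There is a second bound. For the coefficients with respect to a single eigenvector, (16) gives $\|\zeta'''\|_1\le2\beta\|g''\|_1$, and hence a contribution of at most $\tau^2\beta\|g''\|_1$. By Minkowski's integral inequality the same bound holds in $H$. The smooth part thus contributes

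$$\lesssim\tau^2\min\{\|g''\|_\infty,\beta\|g''\|_1\}\le\delta^2G_2.$$

This bounds the nodal errors of $Y$ and $q^*$. It remains to estimate $\langle q_h\rangle_i-q_h(t_{i-1/2})$. For the smooth parts we use (17), and for the layers we use Lemma 4.6 as above. Both give $\lesssim\delta^2G_2$. ∎

To pass to $\kappa>0$ we need one more estimate.

**Lemma 4.8.** *On unimodal grids, $\mathcal V(y_h-g)\lesssim T\delta^2G_2$.*

*Proof.* By (15) we have $y_h(t)-g(t)=d(t)+\ell(t)+\tilde\ell(T-t)$ with

$$d=(I+\Theta^2)^{-1}(\zeta+\Theta\tilde\zeta)-g,\qquad\ell=(I+\Theta^2)^{-1}e^{-t\Lambda}c_0,\qquad\tilde\ell=(I+\Theta^2)^{-1}e^{-t\Lambda}\Theta c_T.$$

Unimodality gives $\sum_i|\tau_{i+1}^2-\tau_i^2|\le2\tau^2$. So (7) and (17) yield $\mathcal V(d)\lesssim\tau^2G_2/T\le T\delta^2G_2$.

The boundary condition for $\xi$ gives $\xi'(0)=\Theta(\Lambda\eta(0)+\beta g(0))$. With $\|\Lambda\Theta\|\le\beta$ and Lemma 4.4 we get $\|\Lambda^2c_0\|+\|\Lambda^2\Theta c_T\|\lesssim\beta(\beta+T^{-1})G_1$. Therefore

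$$\|\ell^{(j)}(t)\|+\|\tilde\ell^{(j)}(t)\|\lesssim\beta^{j-1}(\beta+T^{-1})e^{-\beta t}G_1,\qquad j=1,2.$$

Reversal of time replaces the term $\|\tau_N[\,\cdot\,]_N\|$ in $\mathcal V$ by $\|\tau_1[\,\cdot\,]_1\|$. By the triangle inequality this changes $\mathcal V$ by at most a factor $2$. So it is enough to treat $\ell$.

If $\beta T\le1$, then $\|\ell^{(j)}\|_\infty\lesssim T^{-j}G_1$, and we argue as for $d$. Now let $\beta T>1$ and, by scaling, $G_1=1$. Let $n$ be the number of indices $i$ with $1+\beta t_{i-1}\le1/(4\delta)$. The function $\Phi^2=1-(1+\beta t)^{-1}$ increases by at most $2\delta$ in each step. For $i\le n$ this implies $1+\beta t_i\le2(1+\beta t_{i-1})$, and then

$$\beta\tau_i\le4\delta(1+\beta t_{i-1})^2.\tag{18}$$

If $n<N$, then $e^{-\beta t_n}\lesssim(1+\beta t_n)^{-2}\lesssim\delta^2$. Replacing $\tau_i[\ell]_i$ by zero for $i>n$ therefore changes $\mathcal V(\ell)$ by at most

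$$2\sum_{i>n}\tau_i\|[\ell]_i\|\lesssim Te^{-\beta t_n}\lesssim T\delta^2.$$

To the remaining sum we apply (7) on the grid $t_0,\dots,t_n$, with $\tau_{n+1}$ replaced by $0$. By unimodality and (18),

$$\Sigma(t):=\sum_{i\le n,\ t_i\le t}|\tau_{i+1}^2-\tau_i^2|\lesssim\delta^2\beta^{-2}(1+\beta t)^4.$$

Since $\beta e^{-\beta t_i}=\int_{t_i}^\infty\beta^2e^{-\beta t}\,\mathrm dt$, the right hand side of (7) is

$$\lesssim\int_0^\infty\big(\Sigma(t)+\delta^2\beta^{-2}(1+\beta t)^4\big)\beta^2e^{-\beta t}\,\mathrm dt\lesssim\delta^2/\beta\le T\delta^2.\qquad∎$$

*Proof of Theorem 4.1.* For $\kappa=0$ combine Lemmas 4.5 and 4.7. For $\kappa>0$ let $(Y^0,Q^0)$ be the solution for $\kappa=0$ on the same grid. The difference $(Y-Y^0,Q-Q^0)$ solves (9) with $e_0=f_i=l_i=0$ and

$$\sum_i(k_i,v_i)=-\kappa\beta\sum_i\tau_i([Y^0-g]_i,[v]_i).$$

By Lemma 3.3 both of its components are bounded by

$$\kappa\beta\,\mathcal V(Y^0-g)\le\kappa\beta\,\mathcal V(y_h-g)+4\kappa\beta T\max_i\|Y_i^0-y_h(t_i)\|.$$

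By Lemmas 4.7 and 4.8 this is $\lesssim\kappa\beta T\delta^2G_2$. ∎

## 5 Examples

The following examples give lower bounds. In all of them $T=1$, $H=V_h=\mathbb R$ and $A=\lambda$. This is also the time discretization of a single eigenmode of the heat equation.

### 5.1 Dependence on the regularization parameter

Let $\lambda=\beta\ge1$ and $c=(2+\beta)/(1+\beta)\in(1,\frac32]$. The functions

$$y=t(c-t),\qquad q=y+y'/\beta,\qquad y_d=2y+2\nu$$

satisfy (3), with $G_2(y_d)\lesssim1$ and $\mathcal E=2\tau^2$. Since $D_iy=D_iq=0$, the errors $e_i=Y_i-y(t_i)$ and $E_i=Q_i-\langle q\rangle_i$ solve (9) with the only nonzero data

$$k_i=\kappa\beta\big(\tau_{i+1}^2(2t_{i+1/2}-c)-\tau_i^2(2t_{i-1/2}-c)\big),$$

where the first term is absent for $i=N$. For $\kappa=0$ we get $\mathrm{err}_y=0$ and $\mathrm{err}_q=\tau^2/4$. For any $\kappa$ and $\beta\tau\le1$, row $i$ of the second equation in (9) shows $|k_i|\le3\max|E_j|+\max|e_j|$. Hence

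$$\mathrm{err}_y+\mathrm{err}_q\ge\tfrac13\max_i|k_i|-\tfrac14\tau^2.\tag{19}$$

On the equidistant grid with $N\ge\max\{4,\beta\}$ we have $|k_N|\ge\kappa\beta\tau^2/4$, while $\mathcal V(y-y_d)\lesssim\tau^2$. So for large $\kappa\beta$ the term $\kappa\beta\mathcal V$ in Theorem 3.1 is attained up to a numerical factor. In particular, for $\nu=\tau^2$ the schemes (OC CN1) and (OC G1) have an error of at least $\kappa\tau/12-\tau^2/4$, although the solution has no layers.

Next take the grid of Corollary 4.2 with $N\ge3\beta$. Let $t_j$ be its last node in $[0,\frac14]$, and bisect $I_1,\dots,I_j$. If $N$ exceeds a numerical constant, the new grid is unimodal, and still $\delta\le3/N$. Since $\Phi'(t)\le1/(2t)$, the step to the right of $t_j$ has length $\gtrsim1/N$. The step to the left is at most half as long, and $|2t-c|=c-\frac12+\mathcal O(1/N)$ on both. So $|k|\gtrsim\kappa\beta N^{-2}$ at this node. By (19), the growth like $\kappa T/\sqrt\nu$ in Theorem 4.1 cannot be improved.

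### 5.2 Rough grids

Let $\nu=1$, $\lambda\ge1$, $c=(2+\lambda)/(1+\lambda)$ and

$$y=\lambda^{-2}t(c-t),\qquad q=y'+\lambda y,\qquad y_d=y+t(c-t)+2\lambda^{-2}.$$

These functions satisfy (3), and all norms in (8) are bounded uniformly in $\lambda$. As $\lambda\to\infty$ we have $q\to0$ and $y_d\to\gamma:=t(1-t)$ uniformly.

Fix $\tau=1/(3n)$. Cover $[0,\frac12]$ by $n$ pairs of steps of lengths $\tau$ and $\tau/2$, in this order, and reflect this grid at $\frac12$. For large $\lambda$ insert the additional node $t_1=2/\lambda$.

Lemma 3.3 gives $|Q_i|\le\|y_d\|_\infty$, and the state equation then gives $|Y_i|\le2N\|y_d\|_\infty/\lambda\to0$. Test (OC) with $v_1=1$ and $v_i=r(\lambda\tau_i)v_{i-1}$ for $i\ge2$. Then $L_1v=2$, $L_iv=0$ for $i\ge2$, and $v_i\to(-1)^{i-1}$. Therefore

$$Q_1=\tfrac12m_\kappa(y_d-Y,v)\ \longrightarrow\ \kappa\sum_{i\ge2}(-1)^{i-1}\tau_i[\gamma]_i\qquad(\lambda\to\infty),$$

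where the sum is taken on the limit grid.

On a pair of steps in $[0,\frac12]$ the increments $x,x'$ of the concave function $\gamma$ satisfy $x\ge2x'\ge0$. Hence $\tau x-\frac\tau2x'\ge\frac\tau2(x+x')$, and the first half of the sum has modulus at least $\frac\tau2\gamma(\frac12)=\frac\tau8$. The reflection changes both the parity of $i$ and the sign of $[\gamma]_i$, so the second half contributes the same amount. We obtain

$$\liminf_{\lambda\to\infty}\mathrm{err}_q\ge\kappa\tau/4.$$

Thus for $\kappa>0$ the second order estimate (8) does not extend to arbitrary grids, even for $\nu=1$. For $\kappa=0$ it does, by Theorem 3.1.

### 5.3 Equidistant grids and incompatible data

Let $\nu=1$ and $y_d\equiv1$, and take an equidistant grid and $\lambda=2/\tau$. Then $|Q_i|\le1$ by Lemma 3.3, and $Y_i=\tau Q_i/2$. The last row of (OC) gives $Q_N=\tau/4+\mathcal O(\tau^2)$ for every $\kappa$. On the other hand $|y|\lesssim\tau$ by Lemma 4.4, and so

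$$q(t_{N-1/2})=\int_0^{\tau/2}e^{-\lambda s}\big(1-y(t_{N-1/2}+s)\big)\,\mathrm ds=\tfrac12(1-e^{-1})\tau+\mathcal O(\tau^2).$$

Hence $\mathrm{err}_q\ge(\frac14-\frac1{2e})\tau-\mathcal O(\tau^2)$. Here $\delta^2\lesssim\tau$, so the order given by Theorem 4.1 is attained. Under the assumptions of that theorem, equidistant grids yield only first order in the worst case.

## 6 Conclusion

For smooth solutions on equidistant grids, all three schemes of Apel and Flaig are of second order, with the absolute constant of (8). On the graded grid of Corollary 4.2 they keep this order for desired states with two time derivatives, without spatial smoothness or compatibility conditions.

The schemes differ in robustness. For (OC CN2) both theorems hold on every grid, and the constant in the time error does not depend on $\nu$. The schemes (OC CN1) and (OC G1) can lose a factor $T/\sqrt\nu$ and can drop to first order on rough grids. In the worst case sense this answers the question, left undecided in [1, Section 6], of which scheme to prefer.

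The proofs use that $A$ is self-adjoint and independent of time, and that control and observation act on the whole space $H$. Constraints and localized controls are not covered.

## References

[1] T. Apel and T. G. Flaig. Crank-Nicolson schemes for optimal control problems with evolution equations. Preprint SPP1253-113, 2010. Journal version in *SIAM J. Numer. Anal.* 50, 2012. Statements and numbers cited here refer to the preprint.

[2] U. Ascher and R. Weiss. Collocation for singular perturbation problems I: First order systems with constant coefficients. *SIAM J. Numer. Anal.* 20:537–557, 1983.

[3] N. S. Bakhvalov. On the optimization of methods for solving boundary value problems in the presence of a boundary layer. *Zh. Vychisl. Mat. Mat. Fiz.* 9:841–859, 1969.

[4] N. von Daniels and M. Hinze. Variational discretization of a control-constrained parabolic bang-bang optimal control problem. arXiv:1707.01454.

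[5] N. von Daniels, M. Hinze and M. Vierling. Crank-Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems. *SIAM J. Control Optim.* 53, 2015. arXiv:1403.3010.

[6] T. G. Flaig. Implicit Runge-Kutta schemes for optimal control problems with evolution equations. *Comput. Methods Appl. Math.*, 2023. arXiv:1311.0640.

[7] T. G. Flaig, D. Meidner and B. Vexler. Petrov-Galerkin Crank-Nicolson scheme for parabolic optimal control problems on nonsmooth domains. In *Trends in PDE Constrained Optimization*, pages 421–435. Springer, 2014.

[8] F. Gaspoz, C. Kreuzer, A. Veeser and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049.

[9] U. Langer, R. Löscher, O. Steinbach and H. Yang. Robust finite element discretization and solvers for distributed elliptic optimal control problems. arXiv:2207.04664.

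[10] D. Meidner and B. Vexler. A priori error analysis of the Petrov-Galerkin Crank-Nicolson scheme for parabolic optimal control problems. *SIAM J. Control Optim.* 49(5):2183–2211, 2011.

[11] I. Neitzel, U. Prüfert and T. Slawig. Strategies for time-dependent PDE control using an integrated modeling and simulation environment. Part one: problems without inequality constraints. Matheon preprint 408, 2007.

[12] A. Rösch. Error estimates for parabolic optimal control problems with control constraints. *Z. Anal. Anwend.* 23(2):353–376, 2004.

[13] V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems*. Springer, Berlin, second edition, 2006.

[14] R. Weiss. An analysis of the box and trapezoidal schemes for linear singularly perturbed boundary value problems. *Math. Comp.* 42:41–67, 1984.
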